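# A Faster General Solution and Monotone Lower Bounds for the 3-Hypotheses-Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 3-hypotheses-problem of Fischer and Klasner asks for three hypotheses with few errors on a sample of size $m$, no two of which have many errors in common. We study it for classes with $d$ linear parameters, such as halfspaces in $\mathbb R^d$. There the general solution of Fischer and Klasner squares a matrix with up to $\Theta(m^{2d})$ entries. For fixed $d$ and $\delta>0$ we solve the problem for every such class in time $O(m^{(3d+1)/2+\delta})$. For $d\ge2$, a relaxed version, in which the bound on common errors may be exceeded by a fixed factor $1+\eta$, takes time $O(m^{3d/2+\delta})$.

We then prove unconditional lower bounds for monotone circuits whose inputs specify a subsample of a fixed sample. For an explicit class with $d\ge 2$ linear parameters, the exponent of the relaxed problem in this model is exactly $3d/2$, and that of the exact problem is at least $(3d+1)/2$. For unrestricted algorithms we give a reduction from finding cliques in 3-uniform hypergraphs.

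Key words: Minimum Disagreement, Learning, Cuttings, Monotone Circuits, Lower Bounds

## 1 Introduction

When data is scarce and noisy, a learner can do better by combining several good hypotheses than by choosing the empirically best one, provided that their errors fall on different examples [6]. Fischer and Klasner [14] isolated the search problem behind this strategy and called it the 3-hypotheses-problem. Their general solution lists the good hypotheses, joins two of them if they have few common errors, and finds a triangle by matrix multiplication. They give a faster method for intervals and close by asking whether exhaustive search can always be avoided.

A geometric class with $d$ parameters typically has $\Theta(m^d)$ essentially different hypotheses on $m$ examples. In the worst case the general solution then needs time $\Omega(m^{2d})$, however fast matrices can be multiplied. We show that the graph need not be built if the parameters enter linearly. The exponent drops to $(3d+1)/2$, and for $d\ge2$ to $3d/2$ if a small relative excess of common errors is tolerated. Here and below, exponents are meant up to an arbitrarily small $\delta>0$.

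Our main result concerns further improvement. We consider *tubes*, that is, intervals on one feature whose position depends linearly on $d$ other features, and let each hypothesis choose one of three groups of features. For this class, monotone circuits need exponent $3d/2$ for the relaxed problem and $(3d+1)/2$ for the exact one. The relaxed algorithm can be implemented by monotone circuits, so the first bound is tight for $d\ge2$. With a single group of features the exponent is still at least $3d/2-3$. We know of no published lower bound for the problem.

These bounds use no hardness assumption. The assumption one would formerly have used for unrestricted algorithms, that hypercliques cannot be found polynomially faster than by exhaustive search, has been refuted [2,10,13]. We therefore state our result for unrestricted algorithms as a transfer of exponents. It shows that an exponent of $1.44d$ for our class would improve the hyperclique bound of Bringmann and Gorbachev [5].

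Several ideas come from other work. Applying cuttings to three sets in turn is due to Agarwal and Sharir [1], and Chan [9] used it to find triangles in geometric graphs. In those graphs adjacency is a condition of constant size. This covers intervals, for which we claim no improvement, but in general adjacency in our graph depends on the whole sample. We handle this by simplifying the instance after every round, in the spirit of Chan's algorithm for Klee's measure problem [8].

Our reductions follow those for the latter problem from cliques [7] and hypercliques [16,15]. In particular, the cyclic layout in Section 5 is Künnemann's [16]. We add an encoding by residues, which lets all $d$ parameters carry information while the exponent of the sample size stays independent of $d$. We also use the bound on common errors to make the three hypotheses agree on further vertices. The monotone bounds rest on the clique theorem of Razborov [18] and Alon and Boppana [3].

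## 2 Definitions and Statement of the Problems

Let $\mathcal H\subseteq2^X$ be a class of hypotheses and let $S$ be a *sample*, a sequence of $m$ examples from $X$ with labels 0 (negative) or 1 (positive). Repetitions are allowed. A hypothesis *errs* on the negative examples it contains and on the positive examples it does not contain. As in [14], $\mathrm{dis}_S(H)$ counts the examples on which $H$ errs, and $\mathrm{dis}_S(H,G)$ those on which both $H$ and $G$ err.

We write $e=\lfloor\varepsilon m\rfloor$ and $l=\lfloor\lambda m\rfloor$ for the two tolerances of [14]. A hypothesis is *good* if $\mathrm{dis}_S(H)\le e$. An *$(e,l)$-triple* consists of three good hypotheses with pairwise joint disagreement at most $l$. The problem 3-HP($\mathcal H$) is to find such a triple, failing that such a pair, and failing that a good hypothesis, if there is one.

In the *relaxed* problem a constant $\eta>0$ is fixed and any $(e,(1+\eta)l)$-triple is also accepted as an answer. For $l=0$ the two problems are the same. Members of a triple may coincide; the remark after Theorem 2 shows that this convention is harmless. They are indexed by $t\in\{1,2,3\}$, with arithmetic modulo 3.

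A family $\{H_w\mid w\in\mathbb R^d\}$ is *linear* if for every $x\in X$ there are $O(1)$ hyperplanes in $\mathbb R^d$ such that the position of $w$ relative to them (above, on, or below) determines whether $x\in H_w$. We require that the hyperplanes can be computed, and membership tested, in constant time on a real RAM. A class is *$d$-linear* if it is a finite union of such families. Halfspaces in $\mathbb R^d$ are an example: normalize one coefficient to $\pm1$. For even $d$, so are axis-parallel boxes in $\mathbb R^{d/2}$ and unions of $d/2$ intervals.

A linear family classifies $s\ge1$ examples in $O(s^d)$ ways. These classifications, each with a parameter vector, can be listed in time $O(s^{d+1})$ from the arrangement of the hyperplanes [12]. Constants hidden in $O(\cdot)$ may depend on the class, on $\delta$ and on $\eta$.

To define the circuit model, fix $S$, $e$ and $l$. For $\xi\in\{0,1\}^m$ let $S_\xi$ be obtained by deleting the examples $i$ with $\xi_i=1$. Deleting examples cannot destroy an $(e,l)$-triple, so the existence of one is a monotone function of $\xi$. A *monotone circuit* has binary AND and OR gates and may use constants. It *solves the exact problem* on $(S,e,l)$ if it computes this function. It *solves the relaxed problem* if it outputs 1 whenever $S_\xi$ has an $(e,l)$-triple, and 0 whenever $S_\xi$ has no $(e,(1+\eta)l)$-triple. The circuit may depend arbitrarily on $S$, so all geometric preprocessing is free.

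## 3 A Faster General Solution

We use the cutting theorem [11] in its version for weighted hyperplanes [17]. For every fixed $r\ge1$ and every multiset of $s$ hyperplanes in $\mathbb R^d$, one can compute in time $O(s)$ a cover of $\mathbb R^d$ by at most $c_dr^d$ full-dimensional, possibly unbounded simplices, such that at most $s/r$ of the hyperplanes meet the interior of any one of them.

**Lemma 1** *For every linear family there is a constant $C$ such that the following holds for every fixed $\rho\ge2$. Given up to three samples, one can compute in linear time a cover of $\mathbb R^d$ by at most $C\rho^d$ cells of constant description size, and mark for each cell at most a $1/\rho$ fraction of each sample, such that the hypotheses with parameters in the cell agree on all unmarked examples.*

**Proof.** Let $M$ be the largest sample size and let $b$ bound the number of hyperplanes of an example. Replicate each nonempty sample until its size is between $M/2$ and $M$. Apply the cutting theorem with $r=6b\rho$ to the resulting at most $3bM$ hyperplanes.

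The cells are the relatively open faces of the simplices. For a face of a simplex, mark the examples which have a hyperplane meeting the interior of that simplex. This marks at most $M/(2\rho)$ copies, hence at most a $1/\rho$ fraction of each sample. A hyperplane missing the interior either contains the open face or has it strictly on one side. *Q.E.D.*

**Theorem 2** *Let $\mathcal H$ be $d$-linear and let $\delta>0$.*

*(a) 3-HP($\mathcal H$) can be solved in time $O(m^{(3d+1)/2+\delta})$.*

*(b) For $d\ge2$ the relaxed problem can be solved in time $O(m^{3d/2+\delta})$.*

**Proof.** We first search for a triple. We try each of the constantly many ways to choose a linear family for each of its members.

An *instance* consists of three lists $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of hypotheses from the chosen families and of subsamples $K_{tt'}=K_{t't}$ for $t\ne t'$. Every $H\in\mathcal L_t$ carries two nonnegative integer *offsets* $f_{t'}(H)$, $t'\neq t$. The *cost* of $H\in\mathcal L_t$ and $G\in\mathcal L_{t'}$ is

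$$c(H,G)=f_{t'}(H)+f_t(G)+\mathrm{dis}_{K_{tt'}}(H,G).$$

A *solution* is a choice of one hypothesis from each list such that all three costs are at most $l$. We also keep subsamples $U_t$ such that the members of $\mathcal L_t$ agree outside $U_t$. Two members of $\mathcal L_t$ are in the same *group* if they agree on both sets $K_{tt'}$. Instances with an empty list are dropped.

Initially $K_{tt'}=U_t=S$ and all offsets are 0. The list $\mathcal L_t$ has one hypothesis for each good classification of $S$ by its family. Thus $c(H,G)=\mathrm{dis}_S(H,G)$. We use two operations.

*Cutting list $t$.* Apply Lemma 1 to $U_t$ and the two sets $K_{tt'}$, and assign each member of $\mathcal L_t$ to a cell containing its parameter vector. Each cell gives a new instance. In it, $\mathcal L_t$ is restricted to the members assigned to the cell, and the three subsamples are restricted to their marked examples. For $t'\ne t$, let $D$ consist of the examples removed from $K_{tt'}$ on which the hypotheses of the cell err. Add $\mathrm{dis}_D(G)$ to $f_t(G)$ for every $G\in\mathcal L_{t'}$.

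No cost changes. Hence the old instance has a solution if and only if one of the new ones does. Note that all members of a group receive the same increment.

*Merging.* Recompute the groups. Among the members of a group of $\mathcal L_t$ with the same value of $f_{t+1}$, keep only one with the least value of $f_{t-1}$. Replacing a discarded hypothesis by the one kept increases no cost, so solvability is preserved.

A *round* cuts list 1, then list 2 in each resulting instance, then list 3, and finally merges. In a round each $U_t$ is cut once and each $K_{tt'}$ twice. After $i$ rounds there are at most $(C\rho^d)^{3i}$ instances, and they satisfy

$$|K_{tt'}|\le s_i:=m/\rho^{2i},\qquad |U_t|\le m/\rho^i .$$

We stop after $h$ rounds, where $h$ is least with $\rho^{2h}>m$. For $i\le h$ we have $\rho^i=O(\sqrt m)$ and $s_i\geq\rho^{-2}$. In particular each list has $O(s_i^d)$ groups.

Let $V_i$ bound the number of values of $f_{t+1}$ on $\mathcal L_t$ after $i$ rounds. Then every group has at most $V_i$ members. For a fixed $G\in\mathcal L_{t+1}$ we have

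$$f_{t+1}(H)=\mathrm{dis}_{S\setminus K_{t,t+1}}(H,G)-f_t(G).$$

Since the members of $\mathcal L_t$ agree outside $U_t$, we may take $V_i=m/\rho^i+1$.

After $h$ rounds the sets $K_{tt'}$ are empty, and an instance is solved as follows. For each $H_1\in\mathcal L_1$, choose $H_2\in\mathcal L_2$ with least $f_3(H_2)$ subject to $f_1(H_2)\le l-f_2(H_1)$. Choose $H_3\in\mathcal L_3$ with least $f_2(H_3)$ subject to $f_1(H_3)\le l-f_3(H_1)$. If both exist, test whether $c(H_2,H_3)\le l$. With sorting and prefix minima this takes time $O(V_h\log m)$.

A round applied to one instance takes time $O(s_i)$ per group, for the increments and for regrouping by radix sort, and time $O(\log m)$ per hypothesis. The cuttings take linear time. The total time spent on the instances of depth $i$ is therefore

$$O\big((C\rho^d)^{3i}s_i^d(s_i+V_i)\log m\big)=O\big(C^{3i}\,m^d\rho^{di}(s_i+V_i)\log m\big).\tag{1}$$

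Choose the constant $\rho$ so large that $C^{3h}=O(m^{\delta/2})$. We have $s_i+V_i=O(m/\rho^i)$ and $m^{d+1}\rho^{(d-1)i}=O(m^{(3d+1)/2})$. Summing over the $O(\log m)$ depths gives the bound in (a).

For (b), omit the sets $U_t$ and round every increment down to a multiple of

$$\tau=1+\lfloor\eta l/(2h)\rfloor .$$

Discard hypotheses with an offset above $l$. Cutting can now only decrease costs, so a solvable instance still leads to a solvable one. Each cost receives at most $2h$ increments, and each loses at most $\tau-1$. Hence $\mathrm{dis}_S(H,G)\le c(H,G)+\eta l$ throughout, and any solution found is an $(e,(1+\eta)l)$-triple. Now $V_i\le l/\tau+1=O(\log m)$. For $d\ge2$,

$$m^d\rho^{di}s_i=m^{d+1}\rho^{(d-2)i}=O(m^{3d/2}),\qquad m^d\rho^{di}=O(m^{3d/2}),\tag{2}$$

so (1) gives the bound in (b).

To search for a pair, use two lists, one subsample $K_{12}$, and one unrounded offset per hypothesis. Merging leaves one hypothesis per group, and the time is $O\big(\sum_i(C\rho^d)^{2i}s_i^{d+1}\log m\big)=O(m^{d+1+\delta})$. A single good hypothesis can be read off the initial lists. Both searches fit within the stated bounds. *Q.E.D.*

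**Remark.** Suppose the hypotheses are required to be essentially different, that is, to classify $S$ differently. Number the classifications in binary. For three different numbers, some bit separates one from the other two, and a second bit separates those two. So $O(\log^2m)$ runs with disjoint lists suffice. Pairs are treated likewise. In the samples of Sections 4 and 5, the members of a triple are always essentially different.

**Theorem 3** *Let $\mathcal H$ be $d$-linear, $d\ge2$, and let $\delta>0$. For every sample of size $m$ and all $e,l$, the relaxed problem has monotone circuits of size $O(m^{3d/2+\delta})$, and the exact problem has monotone circuits of size $O(m^{3d/2+3+\delta})$.*

**Proof.** Run the recursion of Theorem 2(b) on all classifications of $S$, good or not, and discard no hypotheses. When cutting, assign a whole group to a cell containing one of its members. This is legitimate because the members agree on the relevant sets $K_{tt'}$. The resulting tree of lists, groups and subsamples depends only on $S$. Only goodness and the offsets are evaluated on $S_\xi$.

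Let $W$ be the set of multiples of $\tau$ in $[0,l]$. For each group $\Gamma$ of a list $\mathcal L_t$ and all $\alpha,\beta\in W$ we compute a bit $T_\Gamma(\alpha,\beta)$. It states that some good member of $\Gamma$ has $f_{t+1}\le\alpha$ and $f_{t-1}\le\beta$.

An upper bound on the number of undeleted examples in a set of size $s$ is a monotone threshold function of $\xi$. A sorting network [4] computes all these thresholds with $O(s\log^2m)$ gates. This gives the bits at the root. It also gives, for each group and each $\gamma\in W$, the bit $P_\gamma$ stating that its rounded increment is at most $\gamma$. An increment of $f_{t+1}$ is performed by

$$T'_\Gamma(\alpha,\beta)=\bigvee_{\gamma\in W,\ \gamma\le\alpha}P_\gamma\wedge T_\Gamma(\alpha-\gamma,\beta),$$

and one of $f_{t-1}$ symmetrically. When groups are united we take the OR of their bits.

At a leaf each list is a single group $\Gamma_t$. With $l'=\max W$ we compute

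$$\bigvee_{\alpha_1,\alpha_2,\alpha_3\in W}\ \bigwedge_{t}T_{\Gamma_t}(\alpha_t,\,l'-\alpha_{t-1}).$$

The output is the OR over all leaves and all choices of families. Every triple reaches a leaf, where each of its costs lies between $\mathrm{dis}_{S_\xi}(H,G)-\eta l$ and $\mathrm{dis}_{S_\xi}(H,G)$. So the circuit is correct.

An instance of depth $i$ needs $O(s_i^d(s_i\log^2m+|W|^3))$ gates, and $|W|=O(\log m)$. The first bound follows from (2). For the exact problem take $\tau=1$, so that $|W|\le m+1$. *Q.E.D.*

## 4 Lower Bounds for Tubes

Let $\mathcal T_d$ be the class of *tubes*

$$\{(x,y)\in\mathbb R^d\times\mathbb R\ \mid\ |y-\langle w,x\rangle|\le1\},\qquad w\in\mathbb R^d .$$

For the class $\mathcal T_d^3$, an observation consists of three such pairs $(x,y)$, called *views*. The hypothesis $H_{t,w}$ applies the tube with parameter $w$ to view $t$. Both classes are $d$-linear.

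**Theorem 4** *Fix $d\ge1$ and $\delta>0$. In each of the following cases and for all sufficiently large $m$, there are a sample of size $m$ and bounds $e,l$ on which every monotone circuit solving the problem has at least the stated size:*

*(a) $m^{3d/2-\delta}$ for the relaxed problem for $\mathcal T_d^3$;*

*(b) $m^{(3d+1)/2-\delta}$ for the exact problem for $\mathcal T_d^3$;*

*(c) $m^{3d/2-3-\delta}$ for the relaxed problem for $\mathcal T_d$, $d\ge3$.*

We first restate the problem in parameter space. A *slab* is a set $\{w\mid\varphi(w)\in I\}$, where $\varphi$ is affine and $I$ is a bounded closed interval of positive length. Constant $\varphi$ gives the slabs $\emptyset$ and $\mathbb R^d$. By scaling $\varphi$, every slab is the set of parameters whose tube contains a suitable point $(x,y)$. Thus we may specify an example for $\mathcal T_d$ by a slab, and an example for $\mathcal T_d^3$ by three slabs $\Sigma_1,\Sigma_2,\Sigma_3$.

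A *slab system* consists of a number $B>0$, an integer $l\ge0$, and three lists $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of pairs of slabs, called *terms*. Points $w_1,w_2,w_3$ *hit* the term $(\Sigma,\Sigma')\in\mathcal C_t$ if $w_t\in\Sigma$ and $w_{t+1}\in\Sigma'$. They form a *solution* if they lie in $[0,B]^d$ and hit at most $l$ terms of each list.

**Lemma 5** *From a slab system one can construct a bound $e$ and a sample for $\mathcal T_d^3$ with one example per term and $O(l+1)$ further examples, with the following property. After any set of terms and their examples is deleted, the sample has an $(e,l)$-triple if and only if the system has a solution.*

**Proof.** For each $t$ take the following examples, written as $(\Sigma_t,\Sigma_{t+1},\Sigma_{t+2})$:

1. $l+1$ negative copies of $(\mathbb R^d,\emptyset,\emptyset)$;
2. for each coordinate $j$, $l+1$ positive copies of $(\{w\mid 0\le w_j\le B\},\emptyset,\mathbb R^d)$;
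3. for each $(\Sigma,\Sigma')\in\mathcal C_t$, the negative example $(\Sigma,\Sigma',\emptyset)$.

Let $e$ be the number of these examples, so that every hypothesis is good. By the first kind, the members of a triple use different views, say $H_{t,w_t}$ for $t=1,2,3$. An example of the second kind is then a common error exactly when coordinate $j$ of $w_t$ is outside $[0,B]$. An example of the third kind is a common error exactly when its term is hit. In both cases the error is shared by members $t$ and $t+1$ only. *Q.E.D.*

Next we store many numbers in one point so that any three of them can be read by parallel slabs. Fix positive integers $g$ and $\Lambda$, let $N$ be large, and put

$$R=(2N)^g,\qquad \mu=\frac1{48N^2},\qquad q=R/\mu=O(N^{g+2}).$$

Let $Z$ be the set of nonnegative integers with $\Lambda$ digits in base $q$, all smaller than $R$, where leading zeros are allowed. Put $B=\max Z$. For $z\in Z$ let $z^{(i)}=\lfloor z/q^{\Lambda-i}\rfloor$ be the number formed by its first $i$ digits. For $0\le i\le\Lambda$,

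$$0\le z/q^{\Lambda-i}-z^{(i)}\le\frac{R-1}{q-1}<\mu .\tag{3}$$

The case $i=0$ gives $z<\mu q^\Lambda$, and so $z^{(i)}<\mu q^i$.

For each coordinate $j\le d$ and each *level* $i\in\{1,\dots,\Lambda\}$ create $g$ *slots*. Write $j_\nu$ and $i_\nu$ for the coordinate and level of slot $\nu$. Give the slots distinct primes $p_\nu\in[N,2N]$, which is possible for large $N$. A point $w$ is *regular* if $\|w-z\|_\infty<\mu$ for some $z\in Z^d$. The *value* of slot $\nu$ in $w$ is then $z_{j_\nu}^{(i_\nu)}\bmod p_\nu$.

**Lemma 6** *(a) Every assignment of residues to the slots is realized by a point of $Z^d$.*

*(b) Let $A$ be a set of at most three slots, all of level at most $i$. There is a linear form $\varphi_A$ such that every regular point lies in exactly one of the slabs*

$$\Sigma_A(u)=\{w\ \mid\ |\varphi_A(w)-u|\le 1/2\},\qquad u=0,\dots,q^i-1,$$

*and $u$ determines the values of the slots in $A$. For $A=\emptyset$ one may take $i=0$.*

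**Proof.** (a) Choose the digits of each coordinate from left to right. Given $z^{(i-1)}$, the number $z^{(i)}$ ranges over $R$ consecutive integers. The product of the $g$ primes concerned is at most $R$, so the Chinese Remainder Theorem applies.

(b) For $\nu\in A$ let $c_\nu$ be the product of the primes of the other slots in $A$. Then $\sum_\nu c_\nu\le12N^2=1/(4\mu)$. Put

$$\varphi_A(w)=\sum_{\nu\in A}c_\nu\,w_{j_\nu}/q^{\Lambda-i_\nu}.$$

Let $w$ be regular with nearest point $z\in Z^d$, and let $u=\sum_{\nu\in A}c_\nu z_{j_\nu}^{(i_\nu)}$. This is an integer with $0\le u<q^i$. By (3), $w_{j_\nu}/q^{\Lambda-i_\nu}$ differs from $z_{j_\nu}^{(i_\nu)}$ by less than $2\mu$. Hence $|\varphi_A(w)-u|<1/2$. Finally $u\equiv c_\nu z_{j_\nu}^{(i_\nu)}\pmod{p_\nu}$, so the value of slot $\nu$ is $c_\nu^{-1}u\bmod p_\nu$. *Q.E.D.*

All our systems use two kinds of terms.

*Grid terms.* For all $t$ and $j$ and all consecutive elements $z<z'$ of $Z$, put the term $(\{w\mid z+\mu\le w_j\le z'-\mu\},\mathbb R^d)$ into $\mathcal C_t$. There are $O(q^\Lambda)$ of these. Three points of $[0,B]^d$ hit none of them exactly when all three are regular.

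*Tests.* Let $A$ and $A'$ be sets of slots as in Lemma 6, with level bounds $i$ and $i'$. The *test* of $(A,A')$ in $\mathcal C_t$ consists of the $q^{i+i'}$ terms $(\Sigma_A(u),\Sigma_{A'}(u'))$. Regular points hit exactly one of them. That term determines the values of $A$ in $w_t$ and of $A'$ in $w_{t+1}$.

**Proof of Theorem 4.** For fixed $k\ge3$, every monotone circuit which decides from the edge variables whether a graph on $N$ vertices has a $k$-clique has size $\Omega((N/\log N)^k)$ [3]. We take the vertices to be $0,\dots,N-1$. In each case we build a sample and substitute an edge variable or the constant 0 for each input $\xi_i$, so that the circuit computes the clique function. Substitution does not increase its size.

To *require adjacency* of two slot values, we add a test which reads them. If a term of the test decodes to two distinct vertices $v,v'$, the input of its example is the variable of the edge $\{v,v'\}$. All other inputs of the circuit are 0. Regular points then avoid the undeleted terms of the test exactly when the two values are adjacent vertices.

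*(a)* Take $\Lambda=1$ and $l=0$, and include the grid terms. The three points have $k=3dg$ slot values in total. Require adjacency of every two. Any two of them belong to $w_t$ and $w_{t+1}$, or both to $w_t$, for some $t$. We use the test of $(A,A)$ in $\mathcal C_t$, where $A$ is the set of slots involved.

By Lemma 6, the system has a solution exactly when the graph has a $k$-clique. Lemma 5 gives a sample of size $O(q^2)=O(N^{2g+4})$. Since $l=0$, a circuit for the relaxed problem solves the exact one.

Given $m$, choose $N=\Theta(m^{1/(2g+4)})$ such that the sample has fewer than $m$ examples. Pad it with negative examples lying in no hypothesis. The circuit has size $\Omega((N/\log N)^{3dg})$. As $3dg/(2g+4)$ tends to $3d/2$, a sufficiently large constant $g$ proves (a).

*(b)* Take $\Lambda=2$ and include the grid terms. Call the $g$ slots of coordinate 1 and level 2 *shared*. Let $P$ be the product of their primes and put $l=P-1$. For an integer $z$ write $f(z)=z\bmod P$.

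We add *counting terms*, which force the shared slots to have the same values in all three points. For each $c\in\{1,\dots,l\}$, divide the integers $0,\dots,B$ into maximal runs on which either $f\ge c$ throughout or $f<c$ throughout. For a run from $z$ to $z'$, let $\Sigma$ be the slab of points whose first coordinate lies in $[z-\frac12,z'+\frac12]$. Put the term $(\Sigma,\mathbb R^d)$ into all three lists if $f\ge c$ on the run, and the term $(\mathbb R^d,\Sigma)$ otherwise. Each $c$ has at most $2(B/P+1)$ runs, so there are $O(B+P)=O(q^2)$ counting terms.

For each $c$ these slabs cover $[0,B]^d$. Hence any three points of $[0,B]^d$ hit at least $3l$ counting terms. A solution hits at most $3l$ terms altogether, so it hits no term of any other kind. In particular its points are regular.

For regular points, let $a_t\in Z$ be the integer nearest to the first coordinate of $w_t$. The number of counting terms hit in $\mathcal C_t$ is exactly

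$$f(a_t)+l-f(a_{t+1}).$$

All three numbers are at most $l$ if and only if $f(a_1)=f(a_2)=f(a_3)$. This holds if and only if each shared slot has the same value in all three points.

We now have $3dg$ values of level 1 and $g$ shared values, so $k=(3d+1)g$. Require adjacency of every two. Two values of level 1 in different points need a test with $q\cdot q$ terms. Any other two are both present in a single point, and need a test with $A'=\emptyset$ and at most $q^2$ terms. Again solutions exist exactly when $k$-cliques do, and the sample has size $O(q^2)$. The calculation in (a) now gives the exponent $(3d+1)/2$.

*(c)* Take the system of (a) in dimension $d-2$. The two slabs of each term of a test are translates of one another. The grid terms can be given this form too. Their first slab has width $1-2\mu\ge1/2$, so we may replace the second slab $\mathbb R^{d-2}$ by each of at most $2R$ translates of the first which cover $[0,B]^{d-2}$. Since $l=0$, the solutions do not change, and there are still $O(q^2)$ terms.

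Write the parameter of a tube as $(w,\theta_1,\theta_2)$ with $w\in\mathbb R^{d-2}$, and put $\theta_3=1-\theta_1-\theta_2$. A term of $\mathcal C_t$ consists of slabs $|\varphi(w)-\alpha_t|\le r$ and $|\varphi(w)-\alpha_{t+1}|\le r$. Choose $\alpha_{t+2}$ greater than $r$ plus the maximum of $\varphi$ on $[0,B]^{d-2}$. Represent the term by the negative example with slab

$$|\varphi(w)-\alpha_1\theta_1-\alpha_2\theta_2-\alpha_3\theta_3|\le r .$$

Add three positive examples with slabs $-1\le\theta_t\le0$, and let $e$ be the number of examples so far. Then add $e+1$ positive copies of each of the slabs $0\le\theta_t\le1$ and $0\le w_j\le B$.

A hypothesis is good exactly when it lies in all the slabs added last. A good hypothesis errs on the example $-1\le\theta_t\le0$ exactly when $\theta_t>0$. In an $(e,0)$-triple the three vectors $(\theta_1,\theta_2,\theta_3)$ therefore have disjoint nonempty supports, so they are the three unit vectors. For three such hypotheses, the common errors are exactly the examples of the terms hit. So the sample has an $(e,0)$-triple if and only if the system has a solution, and this remains true when terms are deleted. Its size is $O(q^2)$, and the calculation in (a) gives the exponent $3(d-2)/2$. *Q.E.D.*

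**Remark.** The OR of the root bits in Theorem 3 decides whether a good hypothesis exists, using $O(m^{d+1}\log^2m)$ gates. Thus for $\mathcal T_d^3$ with $d\ge2$, deciding the existence of an $(e,l)$-triple is polynomially harder for monotone circuits than the decision version of Minimum Disagreement.

## 5 A Reduction for Unrestricted Algorithms

Cliques in graphs can be found much faster by matrix multiplication than by monotone circuits, so Section 4 says little about algebraic algorithms. With more levels, the same sample size suffices for cliques in 3-uniform hypergraphs, that is, for sets of $k$ vertices in which every three form an edge.

**Theorem 7** *Suppose the relaxed 3-HP($\mathcal T_d^3$) can be solved in time $O(m^\gamma)$, $\gamma\ge1$, on samples with rational coordinates of $O(\log m)$ bits. Then for every $\delta>0$ and every sufficiently large fixed $k$, a $k$-clique in a 3-uniform hypergraph on $N$ vertices can be detected in time $O(N^{(2\gamma/(3d)+\delta)k})$.*

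**Proof.** Fix an integer $L$. Take $\Lambda=2L$, $g=\lceil k/(3dL)\rceil$ and $l=0$, and include the grid terms. Distribute the $k$ unknown vertices over blocks $Q_{t,i}$, with $t\le3$ and $i\le L$, each of size at most $dg$. Store $Q_{t,i}$ in the slots of level $i$ of $w_t$, and store a copy of it in the slots of level $2L+1-i$ of $w_{t-1}$.

To impose a condition on some slot values, we take a test which reads them and keep the terms which violate the condition. First we require every value to equal its copy. The two levels add up to $2L+1$, so each of these tests has $q^{2L+1}$ terms.

Next we require every three of the unknowns to form an edge. If the first indices of their blocks lie in $\{t,t+1\}$ for some $t$, all three are present in $w_t$, and $q^{2L}$ terms suffice.

Otherwise they come from blocks $Q_{1,i_1},Q_{2,i_2},Q_{3,i_3}$. Choose $t$ such that $i_{t+1}$ is largest. The point $w_t$ holds the unknowns from $Q_{t,i_t}$ and $Q_{t+1,i_{t+1}}$ at levels at most $2L+1-i_{t+1}$. The point $w_{t-1}$ holds the third at level $i_{t-1}\le i_{t+1}$. So a test in $\mathcal C_{t-1}$ with at most $q^{2L+1}$ terms suffices.

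By Lemmas 5 and 6, the resulting sample has an $(e,0)$-triple if and only if the hypergraph has a $k$-clique. It has size $O(N^{(g+2)(2L+1)})$ and can be written down within that time. Its coordinates are rationals of $O(\log N)$ bits. The exponent of $N$ in the total running time is at most

$$\gamma\Big(\frac{k}{3dL}+3\Big)(2L+1).$$

This is at most $(2\gamma/(3d)+\delta)k$ if first $L$ and then $k$ is chosen large enough. *Q.E.D.*

**Remark.** The bound of [5] for this hypergraph problem is $O(N^{k-0.1597\lfloor k/4\rfloor})$, with an exponent above $0.96007k$. By Theorem 7, an algorithm with $\gamma\le1.44d$ for a single value of $d$ would improve it for all large $k$.

## 6 Discussion

For $d$-linear classes with $d\ge2$, the 3-hypotheses-problem can always be solved in less than the time $m^{2d}$ needed in the worst case to inspect all pairs of hypotheses. For the relaxed problem and monotone circuits, Theorems 3 and 4(a) determine how far this can go: the best exponent valid for all such classes is $3d/2$. Theorem 4(b) shows that the exact problem is strictly harder in that model.

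For the exact problem, the monotone exponent of $\mathcal T_d^3$, $d\geq 2$, lies between $(3d+1)/2$ and $3d/2+3$. The lower value is the exponent of Theorem 2(a). That algorithm addresses its lists in a data-dependent way, and we have not turned it into a monotone circuit of the same size. We have no unconditional lower bound for unrestricted algorithms, and algebraic methods may well reduce the exponents of Theorem 2.

The lower bounds use the fact that a negative example can exclude a thin slab of parameters. For halfspaces an example excludes a whole halfspace of parameters, and we do not know whether the coefficient $3/2$ is optimal for them. We also leave open whether Theorem 2 extends to every efficiently enumerable class with $O(m^d)$ essentially different hypotheses.
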